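# Functions with Small Multiplicity Automata in Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a multiplicity automaton for a function $f:\{0,1\}^n\to K$ depends on the order in which the automaton reads the variables. Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio showed that a short sum of products of univariate functions has small automata in all orders. We prove the converse, up to a quasi-polynomial. Over any infinite field, if $f$ has an automaton of size at most $r$ in every order, then:

- $f$ is computed by one family of commuting matrices of size $2^{O(\log^{12}(2nr))}$.
- $f$ is a sum of $2^{(\log 2nr)^{O(1)}}$ products of univariate functions.

Thus the rank of a $2\times\cdots\times2$ tensor is quasi-polynomial in its order and the largest rank of its flattenings. Over subfields of $\mathbb C$, it suffices to assume small automata in more than half of the orders. Over GF(2), the second conclusion fails.

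Additional Key Words and Phrases: Hankel matrices, multiplicity automata, read-once oblivious branching programs, tensor rank, variable order

## 1. *Introduction*

Multiplicity automata are learnable in polynomial time from membership and equivalence queries. Beimel et al. [2000] used this to learn disjoint DNF, sparse polynomials, XOR of terms and unions of disjoint boxes. These applications have a common source, their Theorem 4.1: a function

$$f(z_1,\ldots,z_n)=\sum_{j=1}^{t}\prod_{i=1}^{n}p_{j,i}(z_i)\tag{1}$$

has an automaton with $O(nt)$ states. We ask how much of the power of the automaton method this one observation accounts for.

1.1. THE ORDER OF THE VARIABLES. An automaton reads the variables in a fixed order, and a bad order can cost exponentially many states. The learner has to be given the order, and optimizing it is NP-hard already for deterministic diagrams (see Gavaldà and Guijarro [1995]). For the functions (1) the difficulty disappears, since every order is good.

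Are there other functions for which every order is good? Nothing in the definition relates the automata for two different orders. In linear-algebraic terms, the hypothesis bounds the ranks of the $2^n$ matrices obtained by splitting the variables into two sets. The least $t$ in (1) is the *tensor rank* of $f$. The matrix ranks are the standard lower bound on tensor rank, and we ask whether they also give an upper bound.

1.2. COMMUTING MATRICES. In algebraic complexity, these automata are called read-once oblivious algebraic branching programs (ROABPs); see Nisan [1991] and Gurjar et al. [2017]. Ramya and Tengse [2022] consider three nested classes: *diagonal* programs, which are the sums (1); *commutative* programs, whose matrices commute; and polynomials with small programs in *every order*. They study whether these classes can be separated, and relate the first gap to Waring rank. Bhargava and Tengse [2024] construct commutative programs when the space of all partial derivatives is small, a stronger hypothesis than ours.

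Draisma and Kuttler [2014] prove finiteness theorems for tensors whose flattenings have bounded rank. For symmetric tensors of border rank $r$ and degree $n$, Dutta et al. [2024] bound the Waring rank by $4^rn$, and Shpilka [2025] by $nr^{O(\sqrt r)}$. For general functions with polynomial-size automata in every order, we know of no earlier subexponential bound on either commutative size or tensor rank.

1.3. OUR RESULTS. Let $K$ be infinite, and suppose that $f:\{0,1\}^n\to K$ has an automaton of size at most $r$ in every order.

1.3.1. *Results on Commutative Automata.* There are commuting matrices $\mu_{i,0},\mu_{i,1}$ of size $2^{O(\log^{12}(2nr))}$, and vectors $\alpha,\gamma$, with $f(z)=\alpha\,\mu_{1,z_1}\cdots\mu_{n,z_n}\gamma$ (Theorem 3.9). The same matrices then serve for all $n!$ orders.

1.3.2. *Results on Sums of Products.* The function $f$ has a representation (1) with $t=2^{(\log 2nr)^{O(1)}}$ (Corollary 4.5). So the three classes of Section 1.2 coincide, for multilinear polynomials, at quasi-polynomial size.

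1.3.3. *Results on Random Orders.* Over a subfield of $\mathbb C$, a learner that guesses the order at random usually faces an automaton of quasi-polynomial size if and only if the target is a sum of quasi-polynomially many products (Corollary 4.6).

1.3.4. *Techniques.* If reading a letter were always an invertible operation on states, the ratios of letters would be commuting matrices. This is the idea of flat extension theorems [Laurent and Mourrain 2009]. In our setting, reading a letter both creates and destroys states.

We use a theorem of Beilinson [1978] to turn the state spaces into a cohomology theory on a product of projective lines. There, letters can be inverted formally, and we invert only $O(\log nr)$ variables at a time. A random restriction argument shows that the error of this truncation vanishes once some other variables receive generic values.

We also use the ghost lemma of Kelly [1965], and relations on logarithmically many variables, as in the rank concentration method of Agrawal et al. [2013]. The step from commuting matrices to products uses a case of the theorem of Eakin and Sathaye [1976], and an argument in the style of homological proofs of the Briançon–Skoda theorem (see Ma et al. [2025]).

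1.3.5. *Negative Results.* Over GF(2), a function with constant-width automata in every order may need exponentially many products. We do not decide whether our bounds can be made polynomial, and we treat only the binary alphabet. We have not optimized the exponents.

1.4. ORGANIZATION. Section 2 contains definitions and tools. Section 3 constructs commutative automata, and Section 4 converts them into sums of products. Section 5 discusses limitations.

## 2. *Background*

Logarithms are to base 2. Except in Section 5, the field $K$ is infinite.

2.1. HANKEL MATRICES AND RELATIONS. Let $f\not\equiv0$. For $L\subseteq[n]$, let $F^L$ be the matrix of values of $f$ whose rows are indexed by assignments to $L$ and whose columns are indexed by assignments to its complement. Put

$$r(f)=\max_L\operatorname{rank}F^L.$$

The smallest automaton in a given order has size $\sum_L\operatorname{rank}F^L$, summed over the prefixes $L$ of the order [Carlyle and Paz 1971; Fliess 1974; Beimel et al. 2000, Section 3.1]. Hence the size in the worst order lies between $r(f)$ and $(n+1)r(f)$.

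Let $U_i$ be the space with basis $x_{i,0},x_{i,1}$. Its nonzero elements are called *letters*. Put $U_L=\bigotimes_{i\in L}U_i$, viewed as the space of forms that are linear in each of these pairs of variables. We regard $f$ as the functional on $U_{[n]}$ that sends $\prod_i x_{i,z_i}$ to $f(z)$.

A form $P\in U_L$ is a *relation* if $f(PP')=0$ for every $P'\in U_{[n]\setminus L}$. Let $V_L$ be the quotient of $U_L$ by its relations. Then $\dim V_L=\operatorname{rank}F^L$, and multiplication gives maps $U_{L'}\times V_L\to V_{L\cup L'}$ for disjoint $L,L'$.

2.2. TWO SIZE MEASURES. Let $A$ be a commutative $K$-algebra. Linear maps $\mu_i:U_i\to A$ define, by multiplication, a map $\mu:U_L\to A$. For a subspace $Z\subseteq U_L^*$, let $\operatorname{com}(Z)$ be the least $\dim A$ for which every member of $Z$ factors through one such $\mu$. Let $\operatorname{sop}(Z)$ be the least number of product functionals whose span contains $Z$.

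Both measures are monotone, subadditive under sums of subspaces, and submultiplicative under tensor products. Both are at most 2 on $U_i^*$. We apply them to $f$ through the line it spans. Thus $\operatorname{sop}(f)$ is the least $t$ in (1), and the regular representation of $A$ computes $f$ with commuting matrices of size $\operatorname{com}(f)$. We have

$$r(f)\le\operatorname{com}(f)\le\operatorname{sop}(f).$$

*Example* 2.1. A symmetric function factors through $K[\theta]/(\theta^{n+1})$, with $x_{i,0}\mapsto1$ and $x_{i,1}\mapsto\theta$. Interpolation writes it as a sum of $n+1$ products.

The next lemma is used in both of our constructions.

LEMMA 2.2. *Let $S$ be an ordered set of at most $m$ variables, where $m\ge1$. For each nonempty interval $Q$, let $N_Q\subseteq U_Q$ be a subspace, with $N_QU_{Q'\setminus Q}\subseteq N_{Q'}$ whenever $Q\subseteq Q'$. Let $Z\subseteq U_S^*$ consist of the functionals that vanish on all multiples of products $P_1\cdots P_c$, where $P_j\in N_{Q_j}$ and $Q_1,\ldots,Q_c$ are consecutive intervals starting at the beginning of $S$. If $d\ge1$ and $\operatorname{com}(N_Q^\perp)\le d$ for all $Q$, then $\operatorname{com}(Z)\le(3md)^c$. The same holds for $\operatorname{sop}$.*

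PROOF. We use induction on $c$. The statement is trivial if $c=0$ (then $Z=0$) or if $S$ is empty. Number $S$ as $1,\ldots,m'$, and put $N_\emptyset=0$ and $C_0=K$. Define $D_j=C_{j-1}U_j\cap N_{[1,j]}$, and choose a complement $C_j$ to $D_j$ in $C_{j-1}U_j$. Inductively, $N_{[1,j]}=N_{[1,j-1]}U_j\oplus D_j$ and $U_{[1,j]}=N_{[1,j]}\oplus C_j$. Hence

$$U_S=C_{m'}\oplus\bigoplus_jD_jU_{[j+1,m']}.$$

Decompose $g\in Z$ accordingly. Its first component lies in $N_S^\perp$. Its $j$th component is $\sum_l\delta_l\otimes g(P_l\,\cdot\,)$, where the $P_l$ form a basis of $D_j$ and $\delta_l\in N_{[1,j-1]}^\perp\otimes U_j^*$. Each $g(P_l\,\cdot\,)$ satisfies the hypothesis with $c-1$ on $[j+1,m']$. The total size is at most $d+2md(3md)^{c-1}\le(3md)^c$. □

2.3. TWO RESULTS FROM ALGEBRAIC GEOMETRY. Let $X=(\mathbb P^1)^S$, and let $\mathcal O(L)$ be the line bundle whose space of sections is $U_L$. Write $\mathcal F(L)=\mathcal F\otimes\mathcal O(L)$, and write $\boxtimes$ for the external tensor product, which is exact. A *module* on $S$ is a family of finite-dimensional spaces $M_L$, for $L\subseteq S$, with associative multiplications $U_{L'}\times M_L\to M_{L\cup L'}$ for disjoint $L,L'$.

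The first result is Beilinson's equivalence, for the tilting bundle $\bigoplus_L\mathcal O(-L)$.

THEOREM 2.3 [BEILINSON 1978]. *There is a functor $M\mapsto\mathcal M$ from modules on $S$ to bounded complexes of vector bundles on $X$, compatible with field extension, with the following property. For every $L\subseteq S$, the hypercohomology of $\mathcal M(L)$ is $M_L$, in degree $0$. These identifications are natural in $M$ and respect multiplication by forms.*

Explicitly, $\mathcal M$ has a term $M_J\otimes\mathcal O(J)\otimes\mathcal O(S)^{\otimes-2}$ in degree $|J|-|S|$ for each $J\subseteq S$. Its differential is $\sum_i\pm(x_{i,0}\otimes x_{i,1}-x_{i,1}\otimes x_{i,0})$.

THEOREM 2.4 [BHATT 2018]. *If $R$ is a regular Noetherian ring and $Y\to\operatorname{Spec}R$ is proper and surjective, then $R\to\mathbf R\Gamma(Y,\mathcal O_Y)$ has a left inverse in the derived category of $R$-modules.*

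## 3. *Commutative Automata*

Fix $f$ with $r(f)\le r$, and put

$$k=\lceil\log(4n^6r)\rceil,\qquad s=2k^3,\qquad T=2s(k+1).$$

We will partition the variables into $O(k^7)$ sets and construct a commutative algebra for each set. While one set is being treated, variables outside it are available for restrictions.

3.1. RANDOM RESTRICTIONS. A *system* $G$ on a set $\Omega$ is a functor from the subsets of $\Omega$, ordered by inclusion, to bounded complexes of finite-dimensional spaces. Write $HG(B)$ for the direct sum of the cohomology spaces of $G(B)$. For $Q\subseteq\Omega$, define a system on $\Omega\setminus Q$ by

$$\Delta_QG(B)=\operatorname{cone}\bigl(G(B)\to G(B\cup Q)\bigr).$$

Let $t_1,\ldots,t_n$ be indeterminates, and put $y_i=x_{i,1}-t_ix_{i,0}$ and $y_L=\prod_{i\in L}y_i$. The spaces $V_B\otimes K(t_1,\ldots,t_n)$, placed in degree 0, form a system $V$. Its map for $B\subseteq B'$ is multiplication by $y_{B'\setminus B}$.

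We need the following form of the Moore–Postnikov factorization.

CLAIM 3.1. *Let $X_0\to\cdots\to X_{q+1}$ be maps of complexes whose cohomology lies in degrees $-q,\ldots,0$. The composite factors, functorially, through a complex $Z$ such that $H^{-j}(Z)$ is the image of $H^{-j}(X_j)\to H^{-j}(X_{j+1})$ for $0\le j\le q$, and $Z$ has no other cohomology.*

PROOF. Consider one map $X\to Y$ with cone $C$, and an integer $a$. The map factors through $\operatorname{cone}(Y\to\tau^{\ge a}C)[-1]$, where $\tau^{\ge a}$ is the canonical truncation. By the long exact sequence, this complex has the cohomology of $X$ in degrees above $a$ and that of $Y$ in degrees below $a$. In degree $a$ it has the image of $H^a(X)$ in $H^a(Y)$.

Start with $Z_0=X_0$, and obtain $Z_{j+1}$ by applying this construction to $Z_j\to X_j\to X_{j+1}$ with $a=-j$. Take $Z=Z_{q+1}$. □

LEMMA 3.2. *Let $q,w\ge1$. Let $B,Q_1,\ldots,Q_q,W$ be uniformly random disjoint subsets of $[n]$ of prescribed sizes, with each $Q_j$ nonempty and $|W|\ge2q(q+1)w$. For $G=\Delta_{Q_q}\cdots\Delta_{Q_1}V$, the expected rank of $HG(B)\to HG(B\cup W)$ is at most*

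$$r\prod_{j=1}^q\frac{2(q+1)|Q_j|}{w}.$$

PROOF. Let $\rho_j$ be $r$ times the first $j$ factors of the product, and put $G_j=\Delta_{Q_j}\cdots\Delta_{Q_1}V$. Order $W$ randomly, and let $W^j$ consist of its first $2j(q+1)w$ elements. From $Q_1,\ldots,Q_j$ and the ordered set $W^j$, we construct a system $Z_j$ on the remaining variables such that:

(a) the maps $G_j(B)\to G_j(B\cup W^j)$ factor naturally through $Z_j(B)$;

(b) $Z_j$ has cohomology only in degrees $-j,\ldots,0$;

(c) $\mathbb E\dim HZ_j(B)\le\rho_j$ for a uniformly random $B$ of any prescribed size, the expectation being over all the random choices.

The lemma follows from the case $j=q$. Start with $Z_0=V$.

For the step, put $Q=Q_{j+1}$, $E=HZ_j$ and $Y=\Delta_QZ_j$. Let $\ker(B)$ and $\operatorname{cok}(B)$ be the kernel and cokernel of $E(B)\to E(B\cup Q)$. There is a natural exact sequence

$$0\to\operatorname{cok}(B)\to HY(B)\to\ker(B)\to0.\tag{2}$$

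Suppose that $w$ random variables are added to a random $B$. Put $p=\lfloor w/|Q|\rfloor+1$ and $Q^1=Q$, and choose disjoint random sets $Q^2,\ldots,Q^p$ of size $|Q|$ among the added variables. The sets $Q^1,\ldots,Q^p$ are exchangeable. For any subspaces $E_1,\ldots,E_p$ of a space $E'$,

$$\sum_l\dim\frac{E_l}{E_l\cap\sum_{l'\ne l}E_{l'}}\le\dim E'.\tag{3}$$

First let $E_l$ be the image of $E(B\cup Q^l)$ in $E(B\cup Q^1\cup\cdots\cup Q^p)$. The first term of (3) bounds the rank of $\operatorname{cok}(B)\to\operatorname{cok}(B\cup Q^2\cup\cdots\cup Q^p)$. Next let $E_l$ be the kernel of $E(B)\to E(B\cup Q^l)$. The first term of (3) now bounds the rank of the corresponding map on $\ker$. By exchangeability and (c), both ranks have expectation at most $\rho_j/p\le\rho_j|Q|/w$.

Now add $2w$ random variables. Using the first $w$ for the right side of (2) and the other $w$ for the left side, we see that the map on $HY$ has expected rank at most $2\rho_j|Q|/w$. The set $W^{j+1}\setminus W^j$ supplies $q+1$ successive maps of this kind. Let $Z_{j+1}$ be the factorization of their composite given by Claim 3.1. It satisfies (b) and (c). Applying $\Delta_Q$ to the factorization in (a), and composing with the new one, gives (a) for $j+1$. □

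3.2. GOOD SETS. Let $S$ be an ordered set of $m$ variables, where $1\le m\le n/(2^{12}k^7)$. There is room for a chain

$$\emptyset=W_0\subset W_1\subset\cdots\subset W_T\subseteq[n]\setminus S,\qquad|W_{\tau+1}\setminus W_\tau|=288k^3m.$$

Halving $S$ repeatedly gives partitions $\mathcal P_0,\ldots,\mathcal P_\lambda$, where $\lambda=\lceil\log m\rceil$. Here $\mathcal P_0=\{S\}$, and $\mathcal P_\lambda$ consists of singletons. If $Q$ is a nonempty interval and $L$ is the part of $S$ before it, we call the pairs $(L,Q)$ and $(L\cup\{i\},Q\setminus\{i\})$, for $i\in Q$, *admissible*.

A *test* consists of a time $\tau<T$, an admissible pair $(L,Q)$, a level $\ell$, a set $J\subseteq S$ and a family $\mathcal B\subseteq\mathcal P_\ell$. We require that $k<|J|+|\mathcal B|\le2k$, and that $C^*=(C\cap Q)\setminus J$ be nonempty for each $C\in\mathcal B$. Put

$$G=\Bigl(\prod_{i\in J}\Delta_{\{i\}}\prod_{C\in\mathcal B}\Delta_{C^*}\Bigr)V.$$

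The test *passes* if $HG((L\setminus J)\cup W_\tau)\to HG((L\setminus J)\cup W_{\tau+1})$ is zero. The set $S$ is *good* if all tests pass for some order and some chain.

CLAIM 3.3. *If $n\ge2^{12}k^7$, then $[n]$ has a partition into $O(k^7)$ good sets.*

PROOF. Choose $S$, its order and the chain uniformly. Apply Lemma 3.2 with $w=24km$ and $q=|J|+|\mathcal B|\le2k$. A test fails with probability at most

$$r\,(4m)^{-|J|}\prod_{C\in\mathcal B}\frac{|C|}{4m}.$$

For fixed $q$, the sum over $J$ and $\mathcal B$ is at most $r\,((m+m)/4m)^q=r2^{-q}$. There are at most $n$ times, $2n^3$ admissible pairs and $n$ levels. So some test fails with probability at most $2n^5r2^{-k}\le1/(2n)$. Take a random partition into $O(k^7)$ nonempty parts of permitted sizes. With probability at least $1/2$, all its parts are good. □

3.3. THE ALGEBRAS. Fix a good set $S$, together with its order and chain. Since $2^k>r$, every set of $k$ variables carries a nonzero relation. Put $\kappa=k(k+1)^2$. Split each $Y\subseteq S$ of size $\kappa$ into $(k+1)^2$ sets of size $k$, choose a nonzero relation on each, and let $b_Y\in U_Y$ be their product.

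For an interval $Q$, let $\mathfrak j_Q$ be the ideal of $K[x_{i,0},x_{i,1}:i\in Q]$ generated by the $b_Y$ with $Y\subseteq Q$. Define

$$N_Q=\{P\in U_Q:\ P\cdot(U_Q)^D\subseteq\mathfrak j_Q\text{ for some }D\}.$$

Here $(U_Q)^D$ is the space of forms of degree $D$ in each pair of variables. Fix one $D\ge1$ that works for all $Q$ and all $P\in N_Q$. The spaces $N_Q$ satisfy the inclusions required in Lemma 2.2.

CLAIM 3.4. $\operatorname{com}(N_Q^\perp)\le(m+1)(m^2+1)^\kappa$.

PROOF. No associated prime of the saturation $\mathfrak j_Q:(U_Q)^\infty$ contains any $U_i$. As $K$ is infinite, we can choose letters $\ell_i\in U_i$ that are nonzerodivisors modulo this saturation. Set every $\ell_i$ equal to 1, leaving one affine coordinate $\theta_i$ for each variable. Let $B$ be the resulting quotient of $K[\theta_i:i\in Q]$ by the $b_Y$. If $P\in U_Q$ vanishes in $B$, then a power of $\prod_i\ell_i$ multiplies $P$ into $\mathfrak j_Q$, and so $P\in N_Q$.

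Let $B_j$ be the image in $B$ of the polynomials of degree at most $j$. In a degree-compatible monomial order, the leading monomial of $b_Y$ divides $\prod_{i\in Y}\theta_i$. Hence $B_j$ is spanned by monomials of degree at most $j$ that involve fewer than $\kappa$ variables. For $j\le m$ there are at most $(m^2+1)^\kappa$ of these.

Take $A=\bigoplus_{j=0}^{m}B_j\zeta^j$ with $\zeta^{m+1}=0$, and let $\mu_i$ send a letter to $\zeta$ times its image in $B_1$. The kernel of $\mu:U_Q\to A$ lies in $N_Q$. □

Membership in $N_Q$ is witnessed by an identity that involves high powers of the variables, while $f$ is defined only on multilinear forms. The rest of this section shows that a product of $k+1$ such members is nevertheless a relation.

3.4. INVERTING LETTERS. For every $i\in[n]$, adjoin $D$ further indeterminates besides $t_i$, and call the resulting field $\mathbb K$. Let $\Theta_i$ be the set of $D+1$ letters $x_{i,1}-tx_{i,0}$, where $t$ is one of the indeterminates belonging to $i$. We work on $X=(\mathbb P^1_{\mathbb K})^S$.

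Let $\mathcal M^\tau$ be the complex that Theorem 2.3 assigns to the module $(V_{L\cup W_\tau}\otimes\mathbb K)_{L\subseteq S}$. For a quasi-coherent sheaf $\mathcal F$, put

$$h_\tau(\mathcal F)=\bigoplus_q\mathbb H^q(X,\mathcal M^\tau\otimes\mathcal F).$$

Multiplication by $y_{W_{\tau+1}\setminus W_\tau}$ gives a map $\phi:h_\tau(\mathcal F)\to h_{\tau+1}(\mathcal F)$. A form $P\in U_L$ gives a map $h_\tau(\mathcal F)\to h_\tau(\mathcal F(L))$. These operations commute with each other and with the long exact sequences of $h$.

We repeatedly use the following consequence of exactness. Suppose that $\mathcal F$ has a filtration with $j$ layers, and that each of $j$ successive operations is zero on $h$ of every layer. Then their composite is zero on $h(\mathcal F)$.

On the $i$th line, let $\mathcal R_i$ be the sheaf of rational functions whose poles, of any order, lie at zeros of letters in $\Theta_i$. Put $\Gamma_i=\mathcal R_i/\mathcal O$. The letters in $\Theta_i$ act invertibly on $\mathcal R_i$, and letters defined over $K$ act invertibly on $\Gamma_i$.

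CLAIM 3.5. *Let $J,L,Q_1,\ldots,Q_q$ be disjoint subsets of $S$, and choose letters $u_i\in\Theta_i$. Let $\mathcal T$ be a quasi-coherent sheaf on $(\mathbb P^1)^J$, supported at points whose $i$th coordinate is a zero of a letter in $\Theta_i$ for every $i\in J$. Put*

$$\mathcal F=\mathcal T\boxtimes\mathcal F',\qquad\mathcal F'=\mathcal O(L)\otimes\bigotimes_j\bigl(\mathcal O(Q_j)/u_{Q_j}\mathcal O\bigr).$$

(a) *Let $G=(\prod_{i\in J}\Delta_{\{i\}}\prod_j\Delta_{Q_j})V$. If $HG(L\cup W_\tau)\to HG(L\cup W_{\tau+1})$ is zero, then $\phi$ is zero on $h_\tau(\mathcal F)$.*

(b) *If $q=0$, every relation on a subset of $S\setminus(J\cup L)$ acts as zero on $h_\tau(\mathcal F)$.*

PROOF. After renaming indeterminates, we may assume that $u_i=y_i$. First let $\mathcal T$ be the structure sheaf of the point $\{y_i=0:i\in J\}$. Then $\mathcal F$ has a Koszul resolution by sums of bundles $\mathcal O(L')$ with $L'\subseteq S$. By Theorem 2.3, $h_\tau(\mathcal F)$ is the cohomology of $G(L\cup W_\tau)\otimes\mathbb K$. This gives (a). It also gives (b), because a relation is zero on each term of that complex.

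For general $\mathcal T$, let $K'\subseteq\mathbb K$ be generated over $K$ by the indeterminates belonging to variables outside $J$. The complexes $\mathcal M^\tau$, the sheaf $\mathcal F'$ and the operations in (a) and (b) are defined over $K'$. Put $\theta_i=x_{i,1}/x_{i,0}$. A nonzero polynomial in $K'[\theta_i:i\in J]$ vanishes nowhere on the support of $\mathcal T$, so it acts invertibly on $\mathcal T$. Therefore the direct image of $\mathcal T$ on $(\mathbb P^1_{K'})^J$ is a direct sum of copies of the constant sheaf $K'(\theta_i:i\in J)$.

Apply the projection formula to the affine morphism $X\to(\mathbb P^1_{K'})^S$. It expresses each operation as a direct sum of copies of one map that does not depend on $\mathcal T$. That map is zero by the first case. □

Write $\mathcal R_J$ and $\Gamma_J$ for external products over $J$, with the factor $\mathcal O$ understood in all variables not mentioned. For $I\subseteq S$ with $|I|\le k$, define

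$$\mathcal G_I=\sum_{J\supseteq I,\ |J|\le k}\Gamma_I\boxtimes\mathcal R_{J\setminus I}\ \subseteq\ \Gamma_I\boxtimes\mathcal R_{S\setminus I}.$$

For example, $\mathcal G_\emptyset$ is spanned by the functions with poles in at most $k$ variables. These sheaves form an exact sequence

$$0\to\mathcal O\to\mathcal G_\emptyset\to\bigoplus_{|I|=1}\mathcal G_I\to\cdots\to\bigoplus_{|I|=k}\mathcal G_I\to0.\tag{4}$$

To see this, note that the complex $\mathcal K_i=[\mathcal R_i\to\Gamma_i]$ contains $\mathcal O$ with acyclic quotient. The terms of (4) after $\mathcal O$ form the complex $\sum_{|J|\le k}\boxtimes_{i\in J}\mathcal K_i$. When this complex is filtered by $|J|$, its first layer is $\mathcal O$ and its other layers are acyclic.

Similarly, $\mathcal G_I$ has a filtration with at most $k+1$ layers, each a direct sum of sheaves $\Gamma_J$ with $|J|\le k$. Among $k+1$ relations on disjoint sets, one avoids $J$. Since $b_Y$ is a product of $(k+1)^2$ such relations, Claim 3.5(b) gives

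$$b_Y\cdot h_\tau(\mathcal G_I(L))=0\qquad\text{whenever }Y\cap L=\emptyset.\tag{5}$$

The next claim says that we can divide by a product of many letters at the cost of only $s$ time steps.

CLAIM 3.6. *Let $(L,Q)$ be admissible, and let $\tau+s\le T$. Choose $u_i\in\Theta_i$ for $i\in Q\setminus I$, and a letter $u_i$ over $K$ for $i\in Q\cap I$. Then $\phi^s$ is zero on the kernel and on the cokernel of*

$$u_Q:h_\tau(\mathcal G_I(L))\to h_\tau(\mathcal G_I(L\cup Q)).$$

PROOF. On each line, define a chain $\mathcal E_{i,0}\subseteq\mathcal E_{i,1}\subseteq\mathcal E_{i,2}$ as follows:

- $0\subseteq0\subseteq\Gamma_i$ for $i\in I$;
- $\mathcal O\subseteq u_i^{-1}\mathcal O(1)\subseteq\mathcal R_i$ for $i\in Q\setminus I$;
- $\mathcal O\subseteq\mathcal O\subseteq\mathcal R_i$ otherwise.

A downward closed set $\mathcal D\subseteq\{0,1,2\}^S$ defines the sheaf $\sum_{a\in\mathcal D}\boxtimes_i\mathcal E_{i,a_i}$. The vectors with at most $k$ nonzero entries define $\mathcal G_I$. The vectors with at most $k$ entries equal to 2 define $u_Q^{-1}\mathcal G_I(Q)$. Let $\mathcal C$ be the quotient of the second sheaf by the first. By the long exact sequence, it suffices to show that $\phi^s$ is zero on $h_\tau(\mathcal C(L))$.

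Let $\omega_{-1}(a)$ be the number of 2's in $a$. For $0\le\ell\le\lambda$, let $\omega_\ell(a)$ be $\omega_{-1}(a)$ plus the number of blocks of $\mathcal P_\ell$ that contain a 1. Each $\omega_\ell$ is monotone in $a$, and $\omega_\lambda$ counts the nonzero entries. Moreover, $\omega_{\ell-1}\le\omega_\ell$, and $\omega_{\ell-1}\le k$ implies $\omega_\ell\le2k$.

Pass from $\{\omega_\ell\le k\}$ to $\{\omega_{\ell-1}\le k\}$ by adding vectors in lexicographic order of the pair $(\omega_\ell,\omega_{-1})$. All intermediate sets are downward closed. Doing this for every $\ell$ filters $\mathcal C$ with at most $(\lambda+1)k(k+1)\le s$ layers.

Within a layer, group the vectors by their set $J$ of 2's and by the family $\mathcal B\subseteq\mathcal P_\ell$ of blocks containing a 1. Vectors from different groups are incomparable. So the layer is the direct sum, over the groups with $J\supseteq I$, of the sheaves

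$$\bigl(\boxtimes_{i\in J}\,\mathcal E_{i,2}/\mathcal E_{i,1}\bigr)\boxtimes\bigotimes_{C\in\mathcal B}\bigl(\mathcal O(C^*)/u_{C^*}\mathcal O\bigr),\qquad C^*=(C\cap Q)\setminus J.$$

(The natural map from this sum to the layer is an isomorphism on each product of affine open sets, as one sees by splitting the chains as vector spaces.) Here $k<|J|+|\mathcal B|\le2k$. A summand with an empty $C^*$ is zero, and every other summand corresponds to a test.

Twist by $\mathcal O(L)$, absorbing the twist in the variables of $J$ into the first factor. Since $S$ is good, Claim 3.5(a) shows that $\phi$ is zero on $h$ of every layer, at every time. □

CLAIM 3.7. *Let $Q$ be a nonempty interval, $L$ the part of $S$ before it, and $P\in N_Q$. If $\tau+2s\le T$, then $P\phi^{2s}$ is zero on $h_\tau(\mathcal G_I(L))$.*

PROOF. For $i\in Q\setminus I$ put $\Xi_i=\Theta_i$. For $i\in Q\cap I$, let $\Xi_i$ consist of $D+1$ pairwise nonproportional letters over $K$. Put $\Xi=\prod_{i\in Q}\Xi_i$. Fix $u^0\in\Xi$ and $v\in h_\tau(\mathcal G_I(L))$.

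By Claim 3.6, for every $u\in\Xi$ there is $v'_u\in h_{\tau+s}(\mathcal G_I(L))$ with $u_Qv'_u=u^0_Q\phi^sv$. We take $v'_{u^0}=\phi^sv$. Put $v_u=\phi^sv'_u$. If $u$ and $\tilde u$ differ only at $i$, then $u_{Q\setminus\{i\}}$ kills $u_iv'_u-\tilde u_iv'_{\tilde u}$. Claim 3.6, for the pair $(L\cup\{i\},Q\setminus\{i\})$, gives

$$u_iv_u=\tilde u_iv_{\tilde u}.\tag{6}$$

We deduce that, for forms $a_u\in U_Q\otimes\mathbb K$,

$$\sum_{u\in\Xi}\frac{a_u}{u_Q}=0\ \text{ as a rational function}\quad\Longrightarrow\quad\sum_{u\in\Xi}a_uv_u=0.\tag{7}$$

Indeed, $(a_u)\mapsto\sum_u a_u/u_Q$ is a tensor product of maps, one for each variable. In one variable, considering poles shows that a sum $\sum_u a_u/u$ vanishes exactly when $a_u=c_uu$ for constants with $\sum_u c_u=0$. The kernel of a tensor product of maps is the sum, over the factors, of that factor's kernel tensored with the other spaces. By (6), each of these subspaces is sent to zero by $(a_u)\mapsto\sum_u a_uv_u$. This proves (7).

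Let $g$ be the product of all the letters in all the $\Xi_i$. By Lagrange interpolation, the forms $g/u_Q$ are a basis of $(U_Q)^D\otimes\mathbb K$. As $P\in N_Q$, we can write

$$P\,\frac g{u^0_Q}=\sum_ua_u\frac g{u_Q},$$

where each $a_u$ is a linear combination of multilinear multiples of forms $b_Y$ with $Y\subseteq Q$. By (7) and (5), $P\phi^{2s}v=Pv_{u^0}=\sum_ua_uv_u=0$. □

CLAIM 3.8. *Let $Q_0,\ldots,Q_k$ be consecutive intervals starting at the beginning of $S$, and let $P_j\in N_{Q_j}$. Then $P_0\cdots P_k$ is a relation.*

PROOF. Break (4) into short exact sequences $0\to\mathcal Z^j\to\bigoplus_{|I|=j}\mathcal G_I\to\mathcal Z^{j+1}\to0$, with $\mathcal Z^0=\mathcal O$ and $\mathcal Z^{k+1}=0$. Let $v_0$ be the class of 1 in $h_0(\mathcal O)=V_\emptyset\otimes\mathbb K$.

Suppose that $v_j\in h_{2sj}(\mathcal Z^j(Q_0\cup\cdots\cup Q_{j-1}))$ is given. By Claim 3.7, $P_j\phi^{2s}v_j$ maps to zero in $h$ of the middle term. It therefore equals $\partial v_{j+1}$ for some $v_{j+1}$, where $\partial$ is the connecting map. Since $v_{k+1}=0$, we get $P_0\cdots P_k\phi^Tv_0=0$.

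This says that $y_{W_T}P_0\cdots P_k$ is a relation over $\mathbb K$. The forms $P_j$ are defined over $K$. Comparing coefficients of the indeterminates in $y_{W_T}$, we find that $P_0\cdots P_kP'$ is a relation for every $P'\in U_{W_T}$. Hence $P_0\cdots P_k$ is a relation. □

THEOREM 3.9. *If $r(f)\le r$, then $\operatorname{com}(f)\le2^{O(\log^{12}(2nr))}$.*

PROOF. If $n<2^{12}k^7$, use $\operatorname{com}(f)\le2^n$. Otherwise, take the partition of Claim 3.3. For a part $S$, let $Z_S\subseteq U_S^*$ be the space of functionals that vanish on all relations. Claims 3.4 and 3.8, together with Lemma 2.2 for $c=k+1$, give $\operatorname{com}(Z_S)\le2^{O(k^5)}$. The functional $f$ lies in the tensor product of the $O(k^7)$ spaces $Z_S$. Thus $\operatorname{com}(f)\le2^{O(k^{12})}$. □

## 4. *Sums of Products*

In this section, we replace a commutative algebra by a sum of products, and then combine the two constructions.

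THEOREM 4.1. *If $\operatorname{com}(f)=d$, then $\operatorname{sop}(f)\le2^{O(\log^{10}(2nd))}$.*

Let $f$ factor through $\mu:U_{[n]}\to A$, with $\dim A=d$. Put $e=\lfloor2\log d\rfloor+1$ and $E=e^4$. Homomorphisms from $A$ to a field give product functionals, but they do not detect nilpotent elements. We use instead maps that are homomorphisms approximately, with respect to a valuation, and we show that these maps lie in families with few parameters.

4.1. REDUCTION TO VALUATION RINGS. For $a\in A$, put $\delta a=a\otimes1-1\otimes a$. The first claim is a case of the Eakin–Sathaye theorem.

CLAIM 4.2. *There are $\eta_1,\ldots,\eta_e\in A$ such that every product $\delta a_1\cdots\delta a_e$ lies in the ideal $(\delta\eta_1,\ldots,\delta\eta_e)$ of $A\otimes_KA$.*

PROOF. Let $z_1,\ldots,z_{2e}$ be elements of $A$ with independent indeterminate coordinates. There are $\binom{2e}e>d^2$ products $\prod_{j\in I}\delta z_j$ with $|I|=e$. So one of them, say the one for $I$, is a linear combination of the others. It then lies in the ideal generated by the $\delta z_j$ with $j\notin I$.

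This ideal is a subspace defined without the coordinates of the $z_j$ with $j\in I$. Comparing coefficients of those coordinates shows that it contains every product $\delta a_1\cdots\delta a_e$. The containment survives every specialization that preserves the dimension of the ideal, and such a specialization to $K$ exists. □

Let $R=K[\theta_1,\ldots,\theta_e]$ act on $A$ through $\theta_j\mapsto\eta_j$. Fix a basis $a_1,\ldots,a_d$ of $A$, and identify elements of $A$ with column vectors. As an $R$-module, $A$ is the cokernel of the $d\times ed$ matrix

$$\Phi=[\,Y_1-\theta_1\mid\cdots\mid Y_e-\theta_e\,],$$

where $Y_j$ is the matrix of multiplication by $\eta_j$.

CLAIM 4.3. *There are finitely many discrete valuation rings $O$, with $R\subseteq O\subseteq K(\theta)$, such that the kernel $\mathfrak c$ of $A\to\prod_OA\otimes_RO$ satisfies $\mathfrak c^{e+1}=0$.*

PROOF. Blow up the ideal of maximal minors of $\Phi$, and normalize. Cover the resulting variety by finitely many affine charts $\operatorname{Spec}B$, on each of which one maximal minor $\det\Phi'$ divides all the others. By Cramer's rule, $\Phi$ and $\Phi'$ have the same column span over $B$. So $a\in A$ vanishes in $A\otimes_RB$ if and only if $\Phi'^{-1}a$ has its entries in $B$. As $B$ is normal, this can be tested at the finitely many primes of height one that contain $\det\Phi'$. Their local rings, over all charts, are our rings $O$.

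Thus $\mathfrak c$ vanishes in $A\otimes_RB$ for every chart, and hence for every intersection of charts. It therefore annihilates each $\operatorname{Tor}^R_j(A,B)$, which is a module over $A\otimes_RB$.

Let $C^\bullet$ be the Čech complex of the cover. By Theorem 2.4, $A$ embeds in $H^0(A\otimes^{\mathbf L}_RC^\bullet)$. This $A$-module has a filtration whose layers are subquotients of the modules $\operatorname{Tor}_j^R(A,C^j)$, for $j\ge0$. These vanish for $j>e$, and $\mathfrak c$ annihilates each of the rest. □

Choose a matrix $\Pi\in K^{ed\times d}$ such that $\Phi\Pi$ and $\Phi$ have the same column span over each of these rings $O$. To see that one exists, write $\Phi=\Phi'\Psi$ over $O$, where $\Psi$ contains an identity submatrix. We need $\det(\Psi\Pi)$ to be a unit. This holds on a nonempty Zariski open set of matrices $\Pi$, and there are only finitely many rings.

4.2. APPROXIMATE HOMOMORPHISMS. For $0\le j<E$ and $u,l_1,\ldots,l_j\in[d]$, define a linear map $\sigma:A\to K[\theta_1,\ldots,\theta_e,\beta_1,\ldots,\beta_E]$ by

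$$\sigma(a)=\Bigl[\operatorname{adj}(\Phi\Pi)\cdot\Bigl(a\prod_{h=1}^j(a_{l_h}-\beta_h)\Bigr)\Bigr]_u.\tag{8}$$

There are at most $Ed^E$ such maps, and their values have degree at most $d+E$. For an interval $Q\subseteq[n]$, now let $N_Q$ be the common kernel of the maps $\prod_{i\in Q}(\sigma\circ\mu_i):U_Q\to K[\theta,\beta]$, one for each $\sigma$. These spaces satisfy the inclusions of Lemma 2.2.

Substituting elements of $K$ for $\theta$ and $\beta$ gives product functionals that span $N_Q^\perp$. Counting monomials, we get

$$\operatorname{sop}(N_Q^\perp)=\dim N_Q^\perp\le Ed^E\bigl(n(d+E)+1\bigr)^{e+E}=2^{O(E\log(2nd))}.\tag{9}$$

CLAIM 4.4. *For each ring $O$ of Claim 4.3, every product of $2E$ elements of $\bigcup_Q\mu(N_Q)$ vanishes in $A\otimes_RO$.*

PROOF. Extend the valuation $\nu$ of $O$ to the algebraic closure of $K(\theta)$, and replace $O$ by the new valuation ring. This does not change which elements of $A$ vanish in $F=A\otimes_RO$, because the criterion is integrality of $(\Phi\Pi)^{-1}a$.

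Write $\pi^\gamma$ for an element of valuation $\gamma\in\mathbb Q$. The *exponent* of an element, or of a finitely generated torsion module, is the least $\gamma\ge0$ such that $\pi^\gamma$ annihilates it. Let $\psi$ be the exponent of $F$. We may assume that $\psi>0$. By Claim 4.2, every product of $e$ elements $\delta a$, with $a\in F$, is zero in $F\otimes_OF$.

Let $\mathfrak q$ be a finitely generated ideal, and let $\gamma$ be the exponent of $F/\mathfrak q$. By the Smith normal form, $F/\mathfrak q$ has a direct summand $O/\pi^\gamma$, with a generator $g$. Taking the coordinate of $ag$ in this summand defines a linear map $\rho:F/\mathfrak q\to O/\pi^\gamma$ with $\rho(1)=1$. Applying $\mathrm{id}\otimes\rho$ to $\delta c_1\cdots\delta c_e=0$ gives

$$c_1\cdots c_e\in\pi^\gamma F\qquad\text{for all }c_1,\ldots,c_e\in\mathfrak q.\tag{10}$$

*Step 1: each element is a scalar plus a nilpotent of small order.* Take $\rho$ for $\mathfrak q=0$, and apply $\mathrm{id}\otimes\rho$ to $(\delta a)^e=0$. We find that $a$ satisfies a monic polynomial of degree $e$ over $O$. Its roots lie in $O$. Since the product of the $e$ factors $a-\alpha$ is zero, the exponents of the quotients $F/(a-\alpha)$ add up to at least $\psi$. One of them is at least $\psi/e$. For that root, (10) gives $(a-\alpha)^e\in\pi^{\psi/e}F$, and so $(a-\alpha)^{e^2}=0$.

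*Step 2: the nilpotent parts generate an ideal of small order.* Choose such a root $\alpha_l$ for each basis element $a_l$, and let $\mathfrak n$ be the ideal generated by the $a_l-\alpha_l$. Any $e$ of these generators, with repetitions allowed, generate an ideal $\mathfrak q$ with $\mathfrak q^{e^3}=0$. The exponent of $F/\mathfrak q$ is then at least $\psi/e^3$. By (10), $\mathfrak n^e\subseteq\pi^{\psi/e^3}F$. Hence $\mathfrak n^E=0$.

*Step 3: a map of the form (8) approximates the scalars.* Let $\psi_j$ be the exponent of $\mathfrak n^j$. Since $\psi_0=\psi$ and $\psi_E=0$, some $j<E$ has $\psi_j-\psi_{j+1}\ge\psi/E$. Some product $w=\prod_{h\le j}(a_{l_h}-\alpha_{l_h})$, formed in $O\otimes_KA$, has exponent $\psi_j$ in $F$. So some coordinate function $\ell(a)=[(\Phi\Pi)^{-1}a]_u$ satisfies

$$\nu(\ell(w))=-\psi_j,\qquad\nu\bigl(\ell((a_l-\alpha_l)w)\bigr)\ge-\psi_{j+1}\quad\text{for all }l.$$

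Put $\chi(a)=\ell(aw)/\ell(w)$. Then $\chi(a_l)\equiv\alpha_l\pmod{\pi^{\psi/E}}$. By linearity, every $a\in A$ is congruent to the scalar $\chi(a)$ modulo the ideal $\mathfrak m=\mathfrak n+\pi^{\psi/E}F$.

Up to a nonzero factor, $\chi$ is a map (8) with $\beta_h=\alpha_{l_h}$. So for $P\in N_Q$,

$$\mu(P)\equiv\Bigl(\prod_{i\in Q}\chi\circ\mu_i\Bigr)(P)=0\pmod{\mathfrak m}.$$

The claim follows, since $\mathfrak m^{2E}=0$. □

PROOF OF THEOREM 4.1. By Claims 4.3 and 4.4, a product of $c=2E(e+1)$ elements of $\bigcup_Q\mu(N_Q)$ is zero in $A$. Apply Lemma 2.2 with the bound (9). It gives $\log\operatorname{sop}(f)=O(E^2e\log(2nd))=O(\log^{10}(2nd))$. □

4.3. ALL ORDERS AND RANDOM ORDERS. Theorems 3.9 and 4.1 give the converse announced in the introduction.

COROLLARY 4.5. *Over an infinite field, every nonzero $f:\{0,1\}^n\to K$ satisfies*

$$r(f)\le\operatorname{sop}(f)\le2^{O(\log^{120}(2n\,r(f)))}.$$

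*In particular, a family of functions has automata of quasi-polynomial size in every order if and only if its members are sums of quasi-polynomially many products.*

The hypothesis can be weakened by means of an inequality conjectured by Cadney et al. [2014] and proved by Song et al. [2023]: the marginals of a tripartite quantum state satisfy $\operatorname{rank}\rho_{BC}\le\operatorname{rank}\rho_{AB}\cdot\operatorname{rank}\rho_{AC}$. Regard a complex-valued $f$ as a pure state, and take $A=L\cap L'$, $B=L\setminus L'$ and $C=L'\setminus L$. The inequality becomes

$$\operatorname{rank}F^{L\triangle L'}\le\operatorname{rank}F^L\cdot\operatorname{rank}F^{L'}.\tag{11}$$

COROLLARY 4.6. *Let $K$ be a subfield of $\mathbb C$. If $f$ has an automaton of size at most $r$ in more than half of the $n!$ orders, then $r(f)\le r^2$ and $\operatorname{sop}(f)\le2^{O(\log^{120}(2nr))}$.*

PROOF. A prefix of binomially distributed length in a random order is a uniformly random set. So more than half of the sets $L$ have $\operatorname{rank}F^L\le r$. Every set is then the symmetric difference of two such sets. Apply (11) and Corollary 4.5. □

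## 5. *Negative Results*

Corollary 4.5 applies to a function over a finite field once we pass to the algebraic closure. Some extension is necessary, as a standard lower bound for XOR of terms shows.

THEOREM 5.1. *Over* GF(2), *let $f(z)=1$ exactly when the number $|z|$ of 1's in $z$ is not divisible by 3. Then $r(f)\le2$, but $\operatorname{sop}(f)\ge(3/2)^{n-1}$.*

PROOF. Let $\xi$ generate the multiplicative group of GF(4). Then $f(z)=\operatorname{Tr}(\xi^{|z|})$, so $r(f)\le\operatorname{com}(f)\le2$. In each variable, choose one of the three letters $x_{i,0}$, $x_{i,1}$, $x_{i,0}+x_{i,1}$ uniformly and independently. These map to $1,\xi,\xi^2$, so $f$ is nonzero on the product of the chosen letters with probability $2/3$. A nonzero product functional is nonzero on it with probability $(2/3)^n$. The union bound gives the result. □

Three questions are left open. First, we do not know whether the quasi-polynomial bounds can be replaced by polynomial ones. Second, Section 3 relies on the projective line, and so on the binary alphabet, although Section 4 adapts directly to larger alphabets. Third, our proofs establish existence only. An efficient version would let a learner convert the automaton it has found into a sum of products.
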